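# Density Thresholds for Community Detection using Graph Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shortest-path distances give a natural way to embed a network and cluster its vertices. Bhattacharyya and Bickel proposed classical multidimensional scaling followed by $Q$-means, and suggested that this works for block models at every density. We determine when it works in the symmetric two-block model with edge probabilities $(1\pm\theta)d/n$ and $d\to\infty$. For fixed $\theta$ and any fixed number of eigenvectors, it is no better than guessing at every degree up to $\exp(c\sqrt{\log n})$. For $d\le n^{1/3}$, away from degrees where $\log n/\log d$ is nearly an integer, we find the exact threshold. With $L=\lfloor\log n/\log d\rfloor$, the error jumps from $1/2$ to $0$ as $n^2\theta^L/d^{2L-3}$ passes through $1$. Consequently, increasing the degree alone makes the method alternate between success and failure at least of order $\sqrt{\log n}$ times. For $d=n^{1/\tau}$ with non-integer $\tau>3$, the method attains the Kesten–Stigum exponent exactly when $\tau\in(3,7)\cup[7\frac14,8)\cup[8\frac12,9)\cup[9\frac34,10)$.

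## 1 Introduction

In a sparse network almost every entry of the adjacency matrix is zero, while almost every pair of vertices has a finite distance. It is tempting to think that distances are therefore the better input for spectral clustering. Bhattacharyya and Bickel [5] built an algorithm on this idea and reported good results on simulated and real networks. This paper asks how far a guarantee for that algorithm can extend.

### 1.1 Algorithms

Consider two equally likely communities, with edge probability $(1+\theta)d/n$ within them and $(1-\theta)d/n$ between them. Four groups of methods are relevant.

1. *Adjacency methods.* After high-degree vertices are trimmed, these misclassify a vanishing fraction of the vertices when $d\theta^2\to\infty$ [10].
2. *Path-counting methods.* For bounded $d$, these beat guessing when $d\theta^2>1$ [9, 16, 18]. This is the Kesten–Stigum threshold predicted in [11], and no method succeeds below it [17].
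3. *Short distances.* For bounded $d$, the matrices $\mathbf 1\{\operatorname{dist}(u,v)=t\}$ and $\mathbf 1\{\operatorname{dist}(u,v)\le t\}$ reach the same threshold [1, 19]. These theorems require $d^t<n^{1/4}$, so they do not cover typical distances.
4. *All distances.* This is the method of [5, 6]. We know of no published description of its leading eigenvectors in the ranges considered here.

### 1.2 Theoretical Goal

The paper [5] distinguishes three regimes:

- (a) $d/\log n\to\infty$;
- (b) $d\to\infty$;
- (c) $d=O(1)$.

Its misclassification bound assumes a condition (C1). As stated, this asks the Perron root of the mean offspring matrix to be smaller than the diagonal entries, which is impossible for a nonnegative matrix. The conclusion of [5] reads (C1) instead as excluding equal expected degrees, and suggests that this restriction is an artifact. The sequel [6] asserts that the error tends to zero from regime (b) onwards.

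Our goal is to settle this for the symmetric model in regimes (a) and (b). The restriction cannot be dropped, even deep inside regime (a).

### 1.3 Contributions and Outline of the Paper

We prove four things.

1. **A lower bound.** For fixed $\theta$ and $k$, the method with $k$ eigenvectors has error tending to $1/2$ whenever $d\to\infty$ and $\log d\le c_{k,\theta}\sqrt{\log n}$. The order $\sqrt{\log n}$ is best possible.
2. **An exact threshold.** The algorithm of [5] has an all-or-nothing transition at $n^2\theta^L=d^{2L-3}$.
3. **Non-monotonicity.** With $n$ and $\theta$ fixed, raising $d$ repeatedly destroys and restores recovery.
4. **A phase diagram for polynomial degrees.** For $d=n^{1/\tau}$ with non-integer $\tau>10$, the method needs a signal-to-noise ratio $d\theta^2$ that is a positive power of $n$.

The cause is that distances depend nonlinearly on the sizes of neighborhoods. This creates a ladder of eigenvectors that are approximately the odd Hermite polynomials of the standardized degrees. Their eigenvalues can exceed that of the community eigenvector.

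Several ingredients have earlier sources.

- Typical distances were found to first order in [8]. Their law in terms of branching process limits is due to [12, 13]. We need a quantitative four-vertex version.
- The expansion of paths in centered edges follows [16]. Our trace bound is in the spirit of the separator bounds for graph matrices [2, 15].
- Polynomial eigenvectors with graded eigenvalues are known for nearly flat kernels [4].
- Informative eigenvectors away from the top of the spectrum occur, for a different reason, in geometric block models [3].

Section 2 gives the model and Section 3 the algorithm. Section 4 states and proves the theorems, and Section 5 applies them. Section 6 concludes. The Appendix contains the probabilistic estimates.

## 2 Preliminaries

### 2.1 Model for Community Detection

The labels $\sigma_1,\dots,\sigma_n$ are independent uniform signs. Given the labels, the edge indicators $A_{uv}$ of the graph $G$ are independent, with means
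$$p_{uv}=\frac dn(1+\theta\sigma_u\sigma_v).$$
Both $d$ and $\theta$ may depend on $n$. Throughout, for some fixed $\delta>0$,
$$d\to\infty,\qquad d^{-1/2+\delta}\le\theta\le1-\delta. \tag{1}$$
Thus $d\theta^2\to\infty$, and adjacency methods succeed on every model in this paper. Put
$$L=\Big\lfloor\frac{\log n}{\log d}\Big\rfloor,\qquad x=\frac{d^L}{n}\in(1/d,1],\qquad \rho=\frac xd,\qquad z=x\theta^L .$$
We use three assumptions on the degree.

- **(S)** $d=n^{o(1)}$.
- **(S′)** Assumption (S) holds, $x\to0$, and $xd/\log d\to\infty$.
- **(P)** $d=n^{1/\tau+o(1)}$ for a fixed non-integer $\tau>3$.

Under (S), assumption (S′) holds whenever $\log n/\log d$ is at distance at least $2\log\log d/\log d$ from the integers.

We condition on labels with $|\sum_u\sigma_u|\le\sqrt n\log n$, an event that holds with high probability (whp). A *path* is a self-avoiding path in the complete graph. It is *present* if all its edges lie in $G$. Let $a\ne b$ and $1\le \ell\le2L$. Summing over the $a$–$b$ paths of length $\ell$ whose interiors avoid a given set of at most $\sqrt n$ vertices gives
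$$\sum_\gamma\prod_{e\in\gamma}p_e=\big(1+O(n^{-1/2}\log^2n)\big)\,\frac{d^\ell+(d\theta)^\ell\sigma_a\sigma_b}{n}. \tag{2}$$
Indeed, each sequence of interior labels is realized by $(n/2)^{\ell-1}(1+O(n^{-1/2}\log^2 n))$ paths.

### 2.2 Known Results

We use three standard facts.

**Harris and Janson inequalities** [14, Chapter 2]. Consider a family of edge sets $\gamma$ in a graph with independent edges. Let $P_\gamma$ be the probability that $\gamma$ is present, and let $\nu=\sum P_\gamma$. Let $\Delta$ be the sum, over distinct $\gamma,\gamma'$ sharing an edge, of the probability that both are present. Then
$$\prod_\gamma(1-P_\gamma)\le \mathbb P(\text{none is present})\le e^{-\nu+\Delta}.$$

**Diameter** [7]. Fix $L\ge 1$. If $(np)^L/n\to0$ and $(np)^{L+1}/n-2\log n\to\infty$, then $G(n,p)$ has diameter $L+1$ whp.

**Rosenthal's inequality.** Let $\zeta$ be a sum of independent centered variables bounded by $1$, with total variance at most $V$, where $V\ge1$. Then $\mathbb E|\zeta|^m\le C_mV^{m/2}$ for $m\ge2$.

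## 3 Algorithm

Fix $\kappa>0$ and an integer $k\geq1$.

1. Compute $D_{uv}=\min\{\operatorname{dist}(u,v),\lceil\kappa\log n\rceil\}$ on the largest component $\mathcal C$. Let $n_C=|\mathcal C|$.
2. With $\mathbf H=I-\mathbf 1\mathbf 1^T/n_C$ and $D^{\circ2}$ the entrywise square, form
$$\mathbf B=-\frac{\mathbf H D^{\circ2}\mathbf H}{(2L+1)n_C}.$$
3. Take orthonormal eigenvectors $\xi_1,\dots,\xi_k$ for the largest eigenvalues $\lambda_1\ge\dots\ge\lambda_k$ of $\mathbf B$.
4. Split the points $(\xi_1(u),\dots,\xi_k(u))$ into two groups minimizing the 2-means cost.

Let $\operatorname{err}_k\in[0,1/2]$ be the misclassified fraction of $\mathcal C$ under the better matching of groups to labels. We make two observations.

(a) The algorithm of [5] for two blocks is the case $k=2$. The scalar in Step 2 does not affect the output.

(b) We use the inner product $\langle f,f'\rangle=n_C^{-1}\sum_{u\in\mathcal C}f_uf'_u$ and its norm. For matrices, $\|\cdot\|$ is the spectral norm. Thus $\|\mathbf A/n_C\|$ is at most the root mean square entry of $\mathbf A$. Functions of vectors, and the exponentials $e^{-\mu_t}$ below, are taken entrywise.

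## 4 Theory

The analysis has two parts.

- **I.** We approximate $\mathbf B$ by an explicit function of two vectors.
- **II.** We find the leading eigenvectors of that approximation and the result of clustering them.

### 4.1 Results of Part I

Let $t_0=2\lfloor L/3\rfloor$ under (S), and $t_0=0$ under (P). Define
$$y_t=\sum_{t_0<\ell\le t}\frac{d^\ell}{n},\qquad z_t=\sum_{t_0<\ell\le t}\frac{(d\theta)^\ell}{n},\qquad c_t=\frac{2t+1}{2L+1}.$$
Then $y_L\sim x$, $z_L\sim z$, $y_{t+1}\ge dy_t$ and $z_{t+1}\ge d\theta z_t$. For vectors $w,s$, put
$$\mu_t(u,v)=y_tw_uw_v+z_ts_us_v,\qquad \mathbf K_{uv}=\frac1{n_C}\sum_{t=1}^{L'}c_t\big(1-e^{-\mu_t(u,v)}\big),$$
where $L'=L+1$ under (S) and $L'=L$ under (P). We call the $t$-th summand *level $t$*.

**Theorem 4.1.** *Assume (S) or (P). Then $n_C/n\to1$ in probability, and there are random vectors $w,s$ with the following properties.*

*(i) For all $u$, $|w_u-1|\le\frac12$ and $|s_u-\sigma_u|\le\frac12$. Also $\|s-\sigma\|^2=O_P(1/(d\theta^2))$.*

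*(ii) Let $g=\sqrt d\,(w-1)$. Then $\|g-(\deg-d)/\sqrt d\|=o_P(1)$. The empirical law of $(g_u,\sigma_u)$ converges in probability, with all moments, to that of a standard normal variable and an independent uniform sign.*

*(iii) Under (S), $\|\mathbf B-\mathbf{HKH}\|=O_P(d^{-m})$ for every fixed $m$.*

*(iv) Under (P), $\|\mathbf B-\mathbf{HKH}\|=O_P(d^{L/2}n^{\varepsilon-1})$ for every fixed $\varepsilon>0$.*

#### 4.1.1 Sketch of Analysis of Part I

Let $\mathbf M_t(u,v)=\mathbf 1\{\operatorname{dist}(u,v)>t\}$. Then
$$D^{\circ2}=\sum_{0\le t<\lceil\kappa\log n\rceil}(2t+1)\mathbf M_t. \tag{3}$$
Given the neighborhoods of $u$ and $v$, the number of connections of length at most $t$ is nearly Poisson with mean $\mu_t(u,v)$. So $\mathbf M_t$ should be close to $e^{-\mu_t}$. Under (S), a fourth moment bound is enough to prove this. Under (P) we need the much smaller error $d^{L/2}n^{\varepsilon}$. We obtain it by factoring $\mathbf M_t$ into an exponential and a product over centered paths.

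### 4.2 Results of Part II

**Theorem 4.2 (lower bound).** *Assume (S) and fix $k$. If $\theta^L\le d^{-8k-4}$, then $\operatorname{err}_k\to1/2$ in probability.*

Let $h_a$ be the orthonormal Hermite polynomials of the standard normal law. Attach a weight to each of the following vectors:

| vector | $\sigma$ | $h_1(g)$ | $h_3(g)$ | $h_5(g)$ | $\cdots$ |
|---|---|---|---|---|---|
| weight | $z$ | $\rho$ | $\rho^3$ | $\rho^5$ | $\cdots$ |

Let $\omega_1\ge\omega_2\ge\cdots$ be the weights in decreasing order.

**Theorem 4.3 (spectrum).** *Assume (S′) or (P). Fix $j$ with $\omega_j\ge\min(z,\rho)$, and fix $\varepsilon\in(0,1)$. Then $\lambda_j/\omega_j\to1$ in probability. Moreover, $\xi_j$ is within $o_P(1)$ of the span of the listed vectors whose weights lie in $[(1-\varepsilon)\omega_j,(1+\varepsilon)\omega_j]$.*

**Theorem 4.4 (threshold).** *Assume (S′) or (P), and let*
$$\Lambda=\frac z{\rho^3}=\frac{n^2\theta^L}{d^{2L-3}}.$$

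*(i) If $\liminf\Lambda>1$, then $\operatorname{err}_2\to0$ in probability.*

*(ii) If $\limsup\Lambda<1$, then $\operatorname{err}_2\to1/2$ in probability. More generally, $\operatorname{err}_k\to1/2$ if $\limsup z/\rho^{2k-1}<1$.*

#### 4.2.1 Sketch of Proof of Part II

Expanding $1-e^{-xw_uw_v}$ around $w=1$ gives eigenvalues $\rho,-\rho^2,\rho^3,\dots$, with eigenvectors $h_1(g),h_2(g),h_3(g),\dots$. The communities contribute the eigenvalue $z$. So the two-dimensional embedding is either $(g,\sigma)$ or $(g,h_3(g))$. These eigenvalues have different orders of magnitude, so we need a relative perturbation bound.

### 4.3 Neighborhood and Path Results

All estimates in this subsection are uniform in the vertices and in $t$.

**Under (S).** Let $\Gamma_i(u)$ and $\Gamma_{\le i}(u)$ be the sphere and ball of radius $i$ around $u$. Put $r=\lfloor L/3\rfloor$, $T=\lfloor1.01L\rfloor$, and
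$$w_u=\frac{|\Gamma_r(u)|}{d^r},\qquad s_u=\frac1{(d\theta)^r}\sum_{v\in\Gamma_r(u)}\sigma_v .$$
Since $|s_u|\le\theta^{-r}w_u$ and $z_t\le\theta^{2r+1}y_t$,
$$\delta y_tw_uw_v\le\mu_t(u,v)\le2y_tw_uw_v. \tag{4}$$

**Lemma 4.5.** *For each fixed $m$, in $L^m$,*
$$w_u=\frac{\deg u}{d}+O(d^{-1})=1+O(d^{-1/2}),\qquad s_u=\sigma_u+O\big((d\theta^2)^{-1/2}\big). \tag{5}$$
*Also $\mathbb P(|\Gamma_{\le r}(u)|>n^{0.34})=O(n^{-2})$ and $\mathbb E[1/w_u;\,w_u>0]=O(1)$.*

**Lemma 4.6.** *Fix four distinct vertices and a set $I$ of pairs of them. Let $\mathcal F$ be generated by exploring from all four to depth $r$, which reveals the pairs with an end in one of their balls of radius $r-1$. For $0\le t\le T$,*
$$\mathbb E\Big|\mathbb E\Big[\prod_{uv\in I}\mathbf M_t(u,v)\,\Big|\,\mathcal F\Big]-\prod_{uv\in I}e^{-\mu_t(u,v)}\Big|=O(n^{-1/4}).$$

The proofs are in Appendices A1 and A2.

**Under (P).** Fix $1\le t\le L$. Put $X_e=A_e-p_e$. For a path or edge set $\gamma$, write $X^\gamma=\prod_{e\in\gamma}X_e$ and $A^\gamma=\prod_{e\in\gamma}A_e$. For $u\ne v$, define
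$$\hat N(u,v)=\sum_\gamma(A^\gamma-X^\gamma),\qquad \mathbf E_j(u,v)=\sum_{\{\gamma_1,\dots,\gamma_j\}}X^{\gamma_1}\cdots X^{\gamma_j}.$$
The sums run over $u$–$v$ paths of length at most $t$, and over sets of $j$ distinct such paths. Set $\mathbf E_j(u,u)=0$.

**Lemma 4.7.** *For fixed $j\ge1$ and $\varepsilon>0$, $\|\mathbf E_j\|=O_P(d^{L/2}n^\varepsilon)$.*

**Lemma 4.8.** *There is a constant $J$ such that whp, for all $u\ne v$,*
$$\mathbf M_t(u,v)=e^{-\hat N(u,v)}\Big(1+\sum_{1\le j<J}(-1)^j\mathbf E_j(u,v)\Big)+O(d/n),$$
*and both $\hat N(u,v)$ and the factor in parentheses are $O(1)$.*

**Lemma 4.9.** *There are vectors $w,s$, not depending on $t$, that satisfy (5) and $\mathbb E(\hat N(u,v)-\mu_t(u,v))^2=O(d^L/n^2)$ for $u\neq v$.*

The proofs are in Appendices A3–A5.

### 4.4 Proof of Theorem 4.1

We first prove (iii) and (iv) for the vectors of Section 4.3, and then truncate those vectors.

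**Case (S).** Here every negative power of $n$ is $O(d^{-m})$ for all $m$. The entries of $\mathbf M_t-e^{-\mu_t}$ are bounded by $1$. Expand their product around a 4-cycle of distinct vertices, condition on $\mathcal F$, and apply Lemma 4.6 to each term. The expectation is $O(n^{-1/4})$. Hence
$$\mathbb E\operatorname{tr}(\mathbf M_t-e^{-\mu_t})^4=O(n^{15/4}).$$
So whp $\|\mathbf M_t-e^{-\mu_t}\|\le n^{0.95}$ for all $t\le T$. The same bound holds for every principal submatrix.

For $t\ge L+2$ we have $y_t\ge d^{t-L-1}$. By (4) and (5), for every $m$,
$$\mathbb Ee^{-\mu_t(u,v)}\le e^{-\delta d/4}+\mathbb P(\min(w_u,w_v)<\tfrac12)=O(d^{-m}). \tag{6}$$
Also $e^{-\mu_t}\le\mu_t^{-1/2}\le(\delta y_t)^{-1/2}(w_u^{-1}+w_v^{-1})$, so Lemma 4.5 gives
$$\mathbb E[e^{-\mu_t(u,v)};\,w_uw_v>0]=O(y_t^{-1/2}). \tag{7}$$

By (6) and Lemma 4.6 with $t=L+2$, the expected number of disconnected pairs is $o(n^2)$. Thus $n_C/n\to1$. Whp every ball of radius $r$ has at most $n^{0.34}$ vertices, and so $w>0$ on $\mathcal C$.

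Now use (3). The terms with $t>T$ sum to at most $C(\log n)^2\mathbf M_T$ entrywise. By (7) and Lemma 4.6,
$$\mathbb E[\mathbf M_T(u,v);\,w_uw_v>0]=O(n^{-0.004}).$$
So these terms are negligible by the root mean square bound. In the remaining terms we replace $\mathbf M_t$ by $e^{-\mu_t}$. For $L+2\le t\le T$, (6) and (7) bound the expected mean square entry of $e^{-\mu_t}\mathbf 1\{w_uw_v>0\}$ by $O(d^{-m/2}y_t^{-1/4})$. The square roots of these bounds sum to $O(d^{-m/4})$, and $m$ is arbitrary. Since $\mathbf H$ annihilates constants, (iii) follows.

**Case (P).** The graph $G$ can be coupled to contain $G(n,\delta d/n)$. So whp it is connected with diameter at most $L+1$, and (3) stops at $t=L$. By (5), whp the uniform bounds in (i) hold at all vertices. For $1\le t\le L$, Lemmas 4.8 and 4.9 give, off the diagonal,
$$\mathbf M_t=e^{-\mu_t}+\sum_{1\le j<J}(-1)^je^{-\mu_t}\circ\mathbf E_j+O\big(|\hat N-\mu_t|+d/n\big).$$
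The last term has Frobenius norm $O_P(d^{L/2})$. The diagonal and the term $t=0$ contribute errors of norm $O(1)$. Finally,
$$e^{-\mu_t}\circ\mathbf E_j=\sum_{a,b\ge0}\frac{(-y_t)^a(-z_t)^b}{a!\,b!}\operatorname{diag}(w^as^b)\,\mathbf E_j\operatorname{diag}(w^as^b)$$
has norm $O(\|\mathbf E_j\|)$. Lemma 4.7 now gives $\|\mathbf M_t-e^{-\mu_t}\|=O_P(d^{L/2}n^\varepsilon)$, which proves (iv).

**Truncation and limit law.** Reset $(w_u,s_u)$ to $(1,\sigma_u)$ wherever a uniform bound in (i) fails. By (1) and (5), this affects a given vertex with probability $O(d^{-m})$ for every $m$, and (5) is preserved. Under (P), whp nothing changes. Under (S), the entries of $n_C\mathbf K$ are $O(d\,w_uw_v)$ before the reset. Afterwards, because $z_t=o(y_t)$,
$$y_t/5\le\mu_t\le3y_t, \tag{8}$$
so the entries are $O(d)$. Hence (iii) is preserved.

The rest of (i), and the first claim of (ii), follow from (5). The degrees of two vertices are independent apart from one edge. The central limit theorem and Chebyshev's inequality therefore give the limit law in (ii), and (5) gives convergence of moments. ∎

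### 4.5 Perturbation Theory of Graded Operators

From here on we argue along subsequences on which the relevant convergences in probability hold almost surely. This is enough to prove convergence in probability, and it lets us treat $o_P(1)$ as $o(1)$.

**Lemma 4.10.** *Let $\mathbf B$ be self-adjoint on a finite-dimensional space. Let $v_1,\dots,v_m$ be vectors whose Gram matrix tends to the identity, with $m$ fixed. Let $a_1,\dots,a_m$ be real numbers whose $j$-th largest is $\omega>0$. Suppose that, uniformly in $f$,*
$$\Big|\langle f,\mathbf Bf\rangle-\sum_ia_i\langle f,v_i\rangle^2\Big|\le o(1)\Big(\sum_i|a_i|\langle f,v_i\rangle^2+\omega\|f\|^2\Big). \tag{9}$$
*Then $\lambda_j(\mathbf B)\sim\omega$. For fixed $\varepsilon\in(0,1)$, any corresponding unit eigenvector is within $o(1)$ of $\operatorname{span}\{v_i:|a_i/\omega-1|\le\varepsilon\}$.*

*Proof.* Apply Gram–Schmidt in order of decreasing $|a_i|$. This gives orthonormal $e_i$ with $v_i=e_i+\sum_{l\le i}o(1)e_l$. Because of the ordering,
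$$|a_i|^{1/2}\langle f,v_i-e_i\rangle=o(1)\sum_{l\le i}|a_l|^{1/2}|\langle f,e_l\rangle|.$$
So (9) holds with $e_i$ in place of $v_i$. Let $\Omega=\sum_i a_i\langle\cdot,e_i\rangle e_i$ and $R=|\Omega|+\omega I$. Then
$$\mathbf B=\Omega+R^{1/2}ER^{1/2},\qquad\|E\|=o(1).$$
Thus $\mathbf B$ lies between the diagonal operators $\Omega\pm o(1)R$, and the min–max principle gives $\lambda_j\sim\omega$.

Let $\xi$ be the eigenvector and put $\eta=R^{1/2}\xi$. Then $R^{-1}(\Omega-\lambda_j)\eta=-E\eta$. Let $\Pi$ project onto $\operatorname{span}\{e_i:|a_i/\omega-1|\le\varepsilon\}$. On the kernel of $\Pi$, the diagonal entries of $R^{-1}(\Omega-\lambda_j)$ are bounded away from zero. Hence $\|(I-\Pi)\eta\|=o(\|\eta\|)$, which implies
$$\|(I-\Pi)\eta\|=o(\|\Pi\eta\|)=o(\sqrt\omega).$$
Since $R\ge\omega I$, we get $\|(I-\Pi)\xi\|=o(1)$. ∎

**Lemma 4.11.** *Suppose that $\xi_1,\dots,\xi_k$ are orthogonal to $\mathbf 1$, and that each is within $o(1)$ of a polynomial in $g$ of bounded degree. Then $\operatorname{err}_k\to1/2$.*

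*Proof.* The Gram matrix of the powers of $g$ has a nonsingular limit, so the polynomials have bounded coefficients. Along a subsequence, the empirical law of $(\xi_1(u),\dots,\xi_k(u),\sigma_u)$ converges to that of $(P_1(Z),\dots,P_k(Z),S)$. Here $Z$ is standard normal, $S$ is an independent sign, and the polynomials $P_i$ are centered and orthonormal. No nonzero linear combination of the $P_i$ is constant, so every hyperplane in $\mathbb R^k$ has limiting mass zero.

An optimal 2-means partition is separated by a hyperplane. Along a further subsequence, that hyperplane converges or escapes to infinity. In either case, the sum of $\sigma_u$ over each group is $o(n)$. ∎

### 4.6 Proof of Theorems 4.2–4.4

Write $\mathbf K=\mathbf K_0+\mathbf K_1$, where
$$n_C\mathbf K_0(u,v)=F(w_uw_v),\qquad F(\cdot)=\sum_tc_t(1-e^{-y_t\,\cdot}).$$
The nonzero $y_t$ grow geometrically, so each derivative of $F$ is bounded on $[1/4,9/4]$, uniformly in $n$. Let $F_{ab}$ be the coefficient of $\alpha^a\beta^b$ in $F((1+\alpha)(1+\beta))$. For fixed $N$ and $f\perp\mathbf 1$, Taylor's theorem and Theorem 4.1(ii) give
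$$\langle f,\mathbf K_0f\rangle=\sum_{a,b=1}^NF_{ab}\,d^{-(a+b)/2}\langle f,g^a\rangle\langle f,g^b\rangle+o(d^{-N/2})\|f\|^2. \tag{10}$$

Suppose $t_1\in\{L-1,L\}$, $c_{t_1}\to1$ and $y_{t_1}\to0$. For $a,b\ge1$, the levels $t\le t_1$ contribute to $F_{ab}$ the amount
$$\sum_{m\ge\max(a,b)}\frac{(-1)^{m+1}}{m!}\binom ma\binom mb\sum_{t\le t_1}c_ty_t^m=y_{t_1}^{(a+b)/2}\Big(\frac{(-1)^{a+1}}{a!}\mathbf 1_{a=b}+o(1)\Big). \tag{11}$$

#### 4.6.1 Proof of Theorem 4.2

We claim that there is a $k$-dimensional space of vectors $\zeta=(\zeta_1,\dots,\zeta_{6k+1})$ on which
$$\sum_{a,b}F_{ab}\zeta_a\zeta_b\ge d^{-2k-1}|\zeta|^2. \tag{12}$$

Pass to a subsequence on which either $x\to0$ or $x$ is bounded below. In the first case put $t_*=L+1$. In the second put $t_*=L$; level $L+1$ then contributes only $O(e^{-cd})$ to each $F_{ab}$. In both cases $y:=y_{t_*}$ is bounded below, and $y':=y_{t_*-1}\sim y/d\to0$. So (11) applies to the levels below $t_*$.

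*Case 1: $y\ge2k\log d$.* Level $t_*$ contributes at most $d^{-2k+o(1)}$ in absolute value to each $F_{ab}$. Take $\zeta$ supported on $\{1,3,\dots,2k-1\}$. By (11), the lower levels contribute at least $c(y')^{2k-1}|\zeta|^2\ge cd^{-2k+1}|\zeta|^2$. This proves (12).

*Case 2: $y<2k\log d$.* We use the identity
$$-e^{-y(1+\alpha)(1+\beta)}=e^{-y}\sum_{j\ge0}\frac{(-1)^{j+1}y^j}{j!}\,(\alpha^je^{-y\alpha})(\beta^je^{-y\beta}).$$
Its matrix of Taylor coefficients on the indices $0,\dots,6k+1$ is
$$e^{-y}\,V\operatorname{diag}\big((-1)^{j+1}y^j/j!\big)V^T,\qquad V_{aj}=\frac{(-y)^{a-j}}{(a-j)!}\mathbf 1_{a\ge j}.$$
The inverse of $V$ is obtained by replacing $-y$ by $y$, so its norm is $d^{o(1)}$. The form is therefore at least $d^{-2k-o(1)}|\zeta|^2$ on the $(3k+1)$-dimensional space where $V^T\zeta$ is supported on odd indices.

Impose also $\zeta_0=\dots=\zeta_{2k}=0$. At least $k$ dimensions remain. On them, by (11), the lower levels contribute at most $C(y')^{2k+1}|\zeta|^2\le d^{-2k-1+o(1)}|\zeta|^2$ in absolute value. This proves (12).

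Now take $N=16k+4$. Let $\mathbf B'$ be the symmetric operator on $\mathbf 1^\perp$ defined by the double sum in (10). Its range consists of polynomials in $g$ of degree at most $N$. Given $\zeta$ as in (12), there is a unique such polynomial $f$ with
$$\langle f,g^a\rangle=d^{a/2}\zeta_a\quad(1\le a\le6k+1),$$
and $\langle f,g^a\rangle=0$ for all other $a\in\{0,\dots,N\}$. It satisfies $\|f\|^2\le Cd^{6k+1}|\zeta|^2$, since the Gram matrix has a nonsingular limit. Hence $\lambda_k(\mathbf B')\ge cd^{-8k-2}$.

By (8), $\|\mathbf K_1\|\le C\sum_{t\le L+1}z_t\le Cd\theta^L\le Cd^{-8k-3}$. With (10) and Theorem 4.1(iii), this gives $\|\mathbf B-\mathbf B'\|=o(d^{-8k-2})$. For $j\le k$, Weyl's inequality gives $\lambda_j\ge c'd^{-8k-2}$. Therefore $\xi_j\perp\mathbf 1$ and $\xi_j=\mathbf B'\xi_j/\lambda_j+o(1)$. Lemma 4.11 completes the proof. ∎

#### 4.6.2 Proof of Theorem 4.3

We verify (9) on $\mathbf 1^\perp$ with $\omega=\omega_j$. Note that $\omega_j\ge\rho^{2j-1}\ge d^{-4j}$.

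Under (S′), the error in Theorem 4.1 is $o(\omega_j)$. By (8), level $L+1$ differs from a constant by $O(e^{-xd/5})=o(\omega_j)$, so we discard it. Under (P) we have $z\ge d^{L/2+\delta L}/n$, and $\rho=d^{L-1}/n$ with $L\ge3$. So the error in Theorem 4.1 is $o(\min(z,\rho))$, which is again $o(\omega_j)$.

*The term $\mathbf K_0$.* Take $N=8j$, and put $q_a=\rho^{a/2}\langle f,h_a(g)\rangle$ for $1\le a\le N$. The polynomial $g^a/\sqrt{a!}$ is $h_a(g)$ plus a fixed combination of lower Hermite polynomials. As $\rho\to0$ and $f\perp\mathbf 1$,
$$\rho^{a/2}\langle f,g^a\rangle/\sqrt{a!}=q_a+o(|q|).$$
Therefore (10) and (11), with $t_1=L$, give
$$\langle f,\mathbf K_0f\rangle=\sum_{a=1}^N(-1)^{a+1}q_a^2+o(|q|^2)+o(\omega_j)\|f\|^2. \tag{13}$$

*The term $\mathbf K_1$.* Expanding the exponentials,
$$\langle f,\mathbf K_1f\rangle=\sum_{a\ge0,\,b\ge1}\frac{(-1)^{a+b+1}}{a!\,b!}\Big(\sum_{t\le L}c_ty_t^az_t^b\Big)\langle f,w^as^b\rangle^2 .$$
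The inner sum is at most $2(2x)^a(2z)^b$. For $(a,b)=(0,1)$ it is asymptotic to $z$.

Let $\eta=\|w-1\|+\|s-\sigma\|$, so $\eta^2=O_P(1/(d\theta^2))$. The vector $w^as^b$ is within $C^{a+b}\eta$ of $\mathbf 1$ if $b$ is even, and of $s$ if $b$ is odd. Hence
$$|\langle f,w^as^b\rangle|\le|\langle f,s\rangle|+C^{a+b}\eta\|f\|.$$
Since $z\le x\to0$, it follows that
$$\langle f,\mathbf K_1f\rangle=(1+o(1))\,z\langle f,s\rangle^2+O(xz\eta^2)\|f\|^2. \tag{14}$$
We have $z/(d\theta^2)=\rho\theta^{L-2}\le\min(z,\rho)$, so the last error is $o(\omega_j)\|f\|^2$.

Equations (13) and (14) give (9) for the vectors $\mathbf Hh_a(g)$ and $\mathbf Hs$, with coefficients $(-1)^{a+1}\rho^a$ and $z$. By Theorem 4.1 these vectors are asymptotically orthonormal, and they are within $o(1)$ of $h_a(g)$ and $\sigma$. Apply Lemma 4.10. ∎

#### 4.6.3 Proof of Theorem 4.4

In case (ii), Theorem 4.3 gives $\xi_j=\pm h_{2j-1}(g)+o(1)$ for $j\le k$, and Lemma 4.11 applies.

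In case (i), Theorem 4.3 shows that $\operatorname{span}(\xi_1,\xi_2)$ is within $o(1)$ of $\operatorname{span}(g,\sigma)$. For a partition into two groups, let $\chi$ be the centered indicator of one group, scaled to norm $1$. The average 2-means cost of the partition is
$$2-\langle\chi,\xi_1\rangle^2-\langle\chi,\xi_2\rangle^2.$$
The true partition has cost $1+o(1)$. So an optimal partition satisfies $\chi=ag+b\sigma+o(1)$ with $a^2+b^2=1$. The vector $\chi$ takes two values, so any limit of its empirical law is supported on at most two points. By Theorem 4.1(ii), this forces $a\to0$. Hence $\chi=\pm\sigma+o(1)$ and $\operatorname{err}_2\to0$. ∎

**Remark.** Clustering with a Gaussian mixture, the alternative offered in [5], does not help when $\limsup\Lambda<1$. It splits the plane along a conic. The curve $(Z,h_3(Z))$ meets every conic in finitely many points, so the proof of Lemma 4.11 still applies.

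## 5 Application

We apply the theorems to two families of models. Say that the algorithm *succeeds* if $\operatorname{err}_2\to0$, and *fails* if $\operatorname{err}_2\to1/2$, in probability. Write $\log n/\log d=L+\varphi$. Then
$$\Lambda=d^{\,3+2\varphi}\,\theta^L. \tag{15}$$

### 5.1 Fixed Contrast

**Corollary 5.1.** *Fix $\theta\in(0,1)$ and put $a=\log(1/\theta)$.*

*(i) If $d\to\infty$ and $\log d\le\sqrt{a\log n/(8k+5)}$, then $\operatorname{err}_k\to1/2$.*

*(ii) Suppose $\log d\sim\sqrt{a\log n/c}$ and $\varphi\to\varphi_0\in(0,1)$. The algorithm succeeds if $c<3+2\varphi_0$ and fails if $c>3+2\varphi_0$.*

*(iii) For every $\varepsilon>0$ and large $n$, there are degrees $d_1<d_2<\dots<d_{2m}$ with*
$$m\ge(\sqrt5-\sqrt3-\varepsilon)\sqrt{\log n/a},$$
*such that $\mathbb E\operatorname{err}_2=o(1)$ at $d_i$ for odd $i$, and $\mathbb E\operatorname{err}_2=1/2-o(1)$ for even $i$, uniformly in $i$.*

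*Proof.* In (i), $aL\ge(8k+5)\log d-a\ge(8k+4)\log d$ for large $n$, so Theorem 4.2 applies. In (ii), assumption (S′) holds, and (15) gives $\log\Lambda/\log d\to3+2\varphi_0-c$.

For (iii), take a small $\eta>0$. For each integer $L$ with $3+3\eta\le aL^2/\log n\le5-3\eta$, use the two degrees given by $\varphi=1-\eta$ and $\varphi=\eta$. By (ii), the first gives success and the second gives failure. Uniformity follows by applying (ii) along subsequences of the worst indices. ∎

The loss of recovery is abrupt. For each $L$ in this range, put $d_*=(n^2\theta^L)^{1/(2L-3)}$. By Theorem 4.4, the algorithm succeeds at $d=(1-\varepsilon/L)d_*$ and fails at $d=(1+\varepsilon/L)d_*$.

### 5.2 Polynomial Degree

**Corollary 5.2.** *Let $d=n^{1/\tau}$, where $\tau=L+\varphi>3$ is fixed and not an integer. Let $\theta=d^{-\beta}$ with $0<\beta<1/2$. The algorithm succeeds if $\beta<(3+2\varphi)/L$ and fails if $\beta>(3+2\varphi)/L$. It succeeds for every $\beta$ below the Kesten–Stigum exponent $1/2$ if and only if*
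$$\tau\in(3,7)\cup[7\tfrac14,8)\cup[8\tfrac12,9)\cup[9\tfrac34,10).$$

*Proof.* By (15), $\Lambda=d^{3+2\varphi-\beta L}$. The last condition is equivalent to $L\le6+4\varphi$. ∎

For example, take $d=n^{2/25}$ and $\theta=cd^{-1/3}$. Then $\Lambda=c^{12}$, so the algorithm succeeds for $c>1$ and fails for $c<1$. In both cases the signal-to-noise ratio $d\theta^2$ is of order $n^{2/75}$.

## 6 Conclusion

With a fixed number of eigenvectors, no guarantee for the graph distance method can cover the symmetric block model below degree $\exp(c\sqrt{\log n})$. Above that scale, the algorithm of [5] is governed by a comparison between the community eigenvalue and the eigenvalue of a cubic polynomial in the degrees. Under (1), the inequality $\Lambda<1$ requires $L\ge7$, that is, $n\ge d^7$. Our results are therefore compatible with good performance on networks of moderate size.

Some cases remain open. When $\log n/\log d$ is nearly an integer, Theorem 4.2 applies under (S), but we have not found the exact threshold. We have not treated $\tau\le3$ or more than two blocks. Where the Kesten–Stigum exponent is attained, we do not determine whether the constant is attained as well.

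## References

1. E. Abbe, E. Boix-Adserà, P. Ralli and C. Sandon. Graph powering and spectral robustness. *SIAM J. Math. Data Sci.* 2, 2020.
2. K. Ahn, D. Medarametla and A. Potechin. Graph matrices: norm bounds and applications. arXiv:1604.03423.
3. K. Avrachenkov, A. Bobu and M. Dreveton. Higher-order spectral clustering for geometric graphs. *J. Fourier Anal. Appl.* 27, 2021.
4. S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.* 42, 2021.
5. S. Bhattacharyya and P. J. Bickel. Community detection in networks using graph distance. arXiv:1401.3915.
6. S. Bhattacharyya and P. J. Bickel. Spectral clustering and block models: a review and a new algorithm. arXiv:1508.01819.
7. B. Bollobás. The diameter of random graphs. *Trans. Amer. Math. Soc.* 267, 1981.
8. B. Bollobás, S. Janson and O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures Algorithms* 31, 2007.
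9. C. Bordenave, M. Lelarge and L. Massoulié. Non-backtracking spectrum of random graphs: community detection and non-regular Ramanujan graphs. *FOCS*, 2015.
10. P. Chin, A. Rao and V. Vu. Stochastic block model and community detection in sparse graphs: a spectral algorithm with optimal rate of recovery. *COLT*, 2015.
11. A. Decelle, F. Krzakala, C. Moore and L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E* 84, 2011.
12. H. van den Esker, R. van der Hofstad and G. Hooghiemstra. Universality for the distance in finite variance random graphs. *J. Stat. Phys.* 133, 2008.
13. R. van der Hofstad, G. Hooghiemstra and P. Van Mieghem. Distances in random graphs with finite variance degrees. *Random Structures Algorithms* 27, 2005.
14. S. Janson, T. Łuczak and A. Ruciński. *Random Graphs.* Wiley, 2000.
15. C. Jones, A. Potechin, G. Rajendran, M. Tulsiani and J. Xu. Sum-of-squares lower bounds for sparse independent set. *FOCS*, 2021.
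16. L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.
17. E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162, 2015.
18. E. Mossel, J. Neeman and A. Sly. A proof of the block model threshold conjecture. *Combinatorica* 38, 2018.
19. L. Stephan and L. Massoulié. Robustness of spectral methods for community detection. *COLT*, 2019.

## Appendix: Neighborhood and Path Results

### A1. Proof of Lemma 4.5

Let $Z_i=|\Gamma_i(u)|$ and $Z_i'=\sum_{v\in\Gamma_i(u)}\sigma_v$. Given the exploration to depth $i$, the vertices $v\notin\Gamma_{\le i}(u)$ join the next sphere independently. Their probabilities lie in $[q_v-q_v^2,q_v]$, where $q_v=\frac dn(Z_i+\theta\sigma_vZ_i')$. Thus
$$Z_{i+1}=dZ_i+b_i+\zeta_i,\qquad Z'_{i+1}=d\theta Z_i'+b_i'+\zeta_i',$$
where $\zeta_i,\zeta_i'$ are conditionally centered and
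$$b_i\le n^{-0.49}dZ_i,\qquad |b_i|+|b_i'|\le CdZ_i\big(n^{-0.49}+d|\Gamma_{\le i}(u)|/n\big).$$

By Rosenthal's inequality, $\zeta_i$ and $\zeta_i'$ have $L^m$ norm at most $C_m\|dZ_i\|_{L^m}^{1/2}$. So $a_i=\|Z_i\|_{L^m}/d^i$ satisfies
$$a_{i+1}\le(1+n^{-0.49})a_i+C_m(a_i/d^{i+1})^{1/2},$$
and is bounded for $i\le r$. Since $d^r\le n^{1/3}$, Markov's inequality gives the bound on the size of the ball.

In $L^m$ we now have $\zeta_i,\zeta_i'=O(d^{(i+1)/2})$ and $b_i,b_i'=O(d^{i+1}n^{-0.49})$. Divide the recursions by $d^{i+1}$ and $(d\theta)^{i+1}$ respectively, and sum over $i$. As $\theta^{-r}\le d^{r/2}\le n^{1/6}$, this gives (5).

For the negative moment, put $\psi(0)=0$ and $\psi(j)=j^{-1}+j^{-2}$ for $j\geq1$. Then
$$\psi(j)\le\frac1{j+1}+\frac9{(j+1)(j+2)}=\int_0^1(1+9a)(1-a)^j\,da .$$
A sum $Z$ of independent indicators with mean $\nu$ has $\mathbb E(1-a)^Z\le e^{-\nu a}$. Hence $\mathbb E\psi(Z)\le\nu^{-1}+9\nu^{-2}$.

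While $|\Gamma_{\le i}(u)|\le n^{0.34}$, the conditional mean of $Z_{i+1}$ is at least $d'Z_i$, where $d'=d(1-n^{-0.48})\ge9$. So the conditional mean of $\psi(Z_{i+1})$ is at most $\psi(Z_i)/d'$. Iterating, and using $\psi\le2$ on the exceptional event,
$$\mathbb E\psi(Z_r)\le2(d')^{-r}+O(n^{-2})=O(d^{-r}).\qquad∎$$

### A2. Proof of Lemma 4.6

We use $p_e\le2d/n$ and $2^T=n^{o(1)}$. Two given vertices are within distance $2r$ with probability at most $n^{-1/3+o(1)}$. By this and Lemma 4.5, we may assume that the four balls of radius $r$ are disjoint and have at most $n^{0.34}$ vertices each. For $t\le2r$, both products then equal $1$. So let $t>2r$.

A *link* is a path of length at most $t-2r$ from $\Gamma_r(u)$ to $\Gamma_r(v)$, for some $uv\in I$, whose interior avoids all four balls. The edges of links are not revealed by $\mathcal F$.

A present link gives $\operatorname{dist}(u,v)\le t$. Conversely, a $u$–$v$ geodesic of length at most $t$ contains a link unless it meets a third ball. That exception requires a present tree with at most $T+r$ edges, consisting of a path and one branch, that joins three of the given vertices. Its probability is $O(T^3(2d)^{T+r}/n^2)=O(n^{-0.6})$. So it suffices to estimate the conditional probability that no link is present.

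By (2), the conditional mean number of present links is
$$\nu=(1+O(n^{-0.49}))\sum_{uv\in I}\mu_t(u,v).$$
Since $(2d)^{T-2r}\le n^{0.344}$, we also have $\nu\le n^{0.03}$.

To bound $\Delta$, fix a link $\gamma$ and consider another link $\gamma'$ that meets it. Suppose $\gamma\cap\gamma'$ has $c\ge1$ components, and $b\in\{0,1,2\}$ ends of $\gamma'$ lie outside $\gamma$. The case $(c,b)=(1,0)$ is impossible. It would give $\gamma'\subset\gamma$, and only the ends of $\gamma$ lie in the balls.

If $\gamma'$ has $j$ edges outside $\gamma$, then it has $j+1-c$ vertices outside $\gamma$, and $b$ of these must lie in the balls. There are at most $(T+1)^{4c+1}$ choices for its length and intersection pattern. Therefore
$$\Delta\le\nu\sum_{(c,b)\ne(1,0)}(T+1)^{4c+1}(2d)^{T-2r}n^{1-c}(4n^{-0.66})^b=O(n^{-0.28}).$$
By the Harris and Janson inequalities, no link is present with probability $e^{-\nu}+O(\Delta+d/n)$. Finally, the relative error in $\nu$ changes $e^{-\nu}$ by $O(n^{-0.49})$. ∎

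### A3. Proof of Lemma 4.7

For a graph $R$, put $\Phi(R)=n^{|V(R)|}(d/n)^{|E(R)|}$. Then
$$\Phi(P)\Phi(Q)=\Phi(P\cup Q)\Phi(P\cap Q).$$
Suppose $R$ contains both ends of a path $\gamma$ of length at most $L$. Cut $\gamma$ at its vertices in $R$, and call the pieces not contained in $R$ *ears*. If there are $c$ ears with $\ell$ edges in total, then
$$\Phi(R\cup\gamma)=\Phi(R)\,d^\ell/n^c\le\Phi(R). \tag{16}$$

**Claim.** *Let $U$ be the union of distinct $u$–$v$ paths $\gamma_1,\dots,\gamma_j$ of length at most $L$. Call an edge private if it lies on exactly one of them. Let $P\ni u$ and $Q\ni v$ be subgraphs of $U$ whose union contains every private edge. Then $\Phi(U)^2\le d^L\Phi(P)\Phi(Q)$.*

*Proof.* By (16), $\Phi(U)\le\Phi(R)$ for every subgraph $R$ of $U$ containing $u$ and $v$. In particular, $\Phi(U)\le\Phi(P\cup Q)$.

Suppose first that $S=P\cap Q$ is nonempty. Take a path $\gamma_i$ that meets $S$. Add to $S$ the parts of $\gamma_i$ before its first and after its last vertex in $S$. This adds equally many vertices and edges, at most $L$ of each. So $\Phi(U)\le d^L\Phi(S)$, and the claim follows.

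Now let $P$ and $Q$ be vertex-disjoint. Then no $\gamma_i$ is contained in $P\cup Q$, and so $j\ge2$. If one path has at least two ears on another, then $\Phi(U)\le nd^L\cdot d^L/n^2\le d^L$, and we are done. Otherwise, any two of the paths meet exactly in a common initial segment and a common final segment.

In this last case $\gamma_1$ has a private edge. If it did not, it would be covered by an initial segment shared with some other path $\gamma_a$ and a final segment shared with some other path $\gamma_b$. These segments have a common vertex. Necessarily $a\neq b$, so that vertex lies on the common initial or the common final segment of $\gamma_a$ and $\gamma_b$. This forces $\gamma_b=\gamma_1$ or $\gamma_a=\gamma_1$, a contradiction.

Let $\ell\ge1$ be the number of private edges of $\gamma_1$. Adding $\gamma_1$ to the union of the other paths gives
$$\Phi(U)\le\Phi(\gamma_2)\,d^\ell/n\le d^{L+\ell}.$$
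Adding $\gamma_1$ to $P\cup Q$, which contains its private edges but not all its edges, gives
$$\Phi(U)\le\Phi(P\cup Q)\,d^{L-\ell}/n.$$
Multiply these two bounds and use $d^L\le n$. This proves the claim.

Now fix $q$ and expand $\mathbb E\operatorname{tr}\mathbf E_j^{2q}$. A term consists of vertices $u_0,\dots,u_{2q}=u_0$ and, for each $i$, a set of $j$ paths from $u_{i-1}$ to $u_i$ with union $U_i$. Let $U_*=\bigcup_i U_i$. Since $|X_e|\le1$ and $\mathbb E|X_e|\le4d/n$, the term is at most $(4d/n)^{|E(U_*)|}$ in absolute value. There are boundedly many isomorphism types of terms, and each type contributes $O(\Phi(U_*))$.

Put $P_i=U_i\cap\bigcup_{l<i}U_l$ and $Q_i=U_i\cap\bigcup_{l>i}U_l$. Building $U_*$ once forwards and once backwards gives
$$\Phi(U_*)^2=\prod_{i=1}^{2q}\frac{\Phi(U_i)^2}{\Phi(P_i)\Phi(Q_i)}.$$
A term vanishes unless every private edge of $U_i$ lies in $P_i\cup Q_i$. For $1<i<2q$ we have $u_{i-1}\in P_i$ and $u_i\in Q_i$, so the claim bounds the $i$-th factor by $d^L$.

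For $i=1$, the graph $P_1$ is empty and $Q_1$ contains $u_0$ and $u_1$. So that factor is at most $\Phi(U_1)\le nd^L$. The same holds for $i=2q$. Hence
$$\mathbb E\operatorname{tr}\mathbf E_j^{2q}=O(nd^{qL}).$$
Take $q>1/(2\varepsilon)$ and apply Markov's inequality. ∎

### A4. Proof of Lemma 4.8

Put $Y^\gamma=\prod_{e\in\gamma}\max(A_e,2d/n)\in[0,1]$. It dominates both $A^\gamma$ and $|X^\gamma|$. For given $u\ne v$, let $e_J$ be the $J$-th elementary symmetric polynomial of the $Y^\gamma$. Then
$$\mathbb Ee_J\le C_J\max_U\Phi(U)/n^2,$$
where $U$ ranges over unions of $J$ distinct $u$–$v$ paths of length at most $L$.

Add the paths one at a time, starting from the two isolated vertices. If $i$ of them add new edges, then (16) gives $\Phi(U)\le n^2x^i$. Also $J\le2^{|E(U)|}\le2^{iL}$. Under (P), $x\le n^{-c}$ for some $c>0$. So we can fix $J$ with $\mathbb Ee_J=O(n^{-5})$, and whp $e_J\le n^{-2}$ for all pairs.

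On this event, $S=\sum_\gamma Y^\gamma$ is less than $J$. Otherwise we would have $J!\,e_J\ge S(S-1)\cdots(S-J+1)\ge J!$. This gives both boundedness statements.

Let $\hat A^\gamma=A^\gamma-X^\gamma$. Then $|\hat A^\gamma|\le\min(2Y^\gamma,2Ld/n)$, and so
$$1-A^\gamma=e^{-\hat A^\gamma}(1-X^\gamma)+O(Y^\gamma d/n).$$
Both $1-A^\gamma$ and the main term on the right have absolute value at most $e^{3Y^\gamma}$. Multiplying over all paths gives
$$\mathbf M_t(u,v)=\prod_\gamma(1-A^\gamma)=e^{-\hat N(u,v)}\prod_\gamma(1-X^\gamma)+O(d/n).$$
Expand the last product. Its terms with at least $J$ paths sum to at most $e_Je^S=O(n^{-2})$ in absolute value. ∎

### A5. Proof of Lemma 4.9

Summing over paths $\pi$ of length $i$ that start at $u$, define
$$\alpha_i(u)=\sum_\pi X^\pi,\qquad\alpha_i'(u)=\sum_\pi X^\pi\sigma_{\operatorname{end}(\pi)}.$$
Thus $\alpha_0=1$, $\alpha_0'=\sigma$ and $\alpha_1=\deg-\mathbb E\deg$. Put
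$$w=\sum_{0\le i<L}d^{-i}\alpha_i,\qquad s=\sum_{0\le i<L}(d\theta)^{-i}\alpha_i'.$$

In a nonzero term of $\mathbb E\alpha_i(u)^{2m}$, every edge is used at least twice. The union of the paths is connected, so it has $e\le mi$ edges and at most $e$ vertices other than $u$. Therefore
$$\|\alpha_i(u)\|_{L^{2m}}+\|\alpha_i'(u)\|_{L^{2m}}=O(d^{i/2}), \tag{17}$$
which gives (5).

Fix a length $\ell\le t$ and substitute $A_e=X_e+p_e$. Then $A^\gamma-X^\gamma$ is the sum of $X^R\prod_{e\in\gamma\setminus R}p_e$ over proper subsets $R$ of the edges of $\gamma$. Such an $R$ consists of an initial segment of length $i\ge0$, a final segment of length $j\ge0$, and $c\ge0$ further nontrivial segments, all vertex-disjoint.

If $R$ has $m$ edges, it has $m+c$ vertices besides $u$ and $v$. After summing over the paths $\gamma$ of length $\ell$, the coefficient of $X^R$ is $O(d^{\ell-m}n^{-1-c})$. Distinct $X^R$ are orthogonal. We now make four changes to the sum.

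1. *Delete the terms with $c\ge1$.* For given $m$ and $c$, their sum has second moment of order at most
$$n^{m+c}(d/n)^m\,d^{2\ell-2m}n^{-2-2c}\le d^{2L}n^{-3}.$$

2. *Replace the remaining coefficients by their main terms.* If $a,b$ are the inner ends of the two segments, (2) gives the main term $(d^{\ell-m}+(d\theta)^{\ell-m}\sigma_a\sigma_b)/n$. By orthogonality, the change has second moment $O(d^{2L}n^{-3}\log^4n)$.

3. *Allow the two segments to intersect.* In the second moment of the added terms, the union of the four segments is connected and contains $u$ and $v$. Each edge is used at least twice, so the union has $e\le m$ edges and at most $e-1$ other vertices. The second moment is therefore $O(d^{2\ell-2m}n^{-2}\cdot d^m/n)=O(d^{2L}n^{-3})$.

   The sum has now become
$$\frac1n\sum_{i+j<\ell}\Big(d^{\ell-i-j}\alpha_i(u)\alpha_j(v)+(d\theta)^{\ell-i-j}\alpha'_i(u)\alpha'_j(v)\Big).$$

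4. *Add the terms with $i,j<L$ and $i+j\ge\ell$.* By (17) and $d\theta\ge\sqrt d$, each has $L^2$ norm $O(d^{\ell/2}/n)$.

Since $x\log^4n\to0$, each of the four changes has second moment $O(d^L/n^2)$. The result is $(d^\ell w_uw_v+(d\theta)^\ell s_us_v)/n$. Summing over $\ell\le t$ gives $\mu_t(u,v)$. ∎
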